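# How Many Anchors Are Needed? Nearly Tight Bounds for Estimating Plackett-Luce Models from Gradients of Smooth Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Plackett-Luce distribution over $m$ responses can be computed from exact values and gradients of the score function at $a\le m/2$ anchor points. MoPLEx (Li et al., 2026) uses this step to speed up the training of ranking mixtures. We determine its worst-case limit up to a factor of order $\log m$. Suppose that the embeddings have dimension at least $m$ and lie in a ball of radius $\rho\le1$, and that the score and its first four derivatives are bounded on the unit ball. Then the minimax KL divergence per response is, up to that factor,
$$\frac{\rho^4}{a}+\rho^6\min\Big\{1,\frac{m}{a^{3/2}}\Big\}+\rho^8 .$$
Methods that use responses as anchors, including MoPLEx, cannot improve on order $\rho^4$. A non-adaptive algorithm with synthetic anchors attains the displayed rate, and our lower bound covers all adaptive randomized algorithms. For bounded polynomial scores and a small constant error, the number of anchors needed is $\Theta(1)$ in degree two, $\tilde\Theta(m^{2/3})$ in degree three, and $\tilde\Theta(m)$ in degree four.

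## 1 Introduction

We study the cost of scoring many responses with one differentiable model. A mixture of $k$ Plackett-Luce (PL) models over $m$ responses needs $km$ scores, and each costs a forward pass. A backward pass costs about as much, but it returns one number for every coordinate of the input embedding. A few gradients might therefore replace most of the forward passes.

Li et al. (2026) build MoPLEx on this idea. They evaluate the model and its gradient at $a$ of the responses, called anchors, and score the others by averaging the $a$ first-order expansions. Their experiments typically use $a\approx m/3$, and their evidence for the approximation is empirical. This leaves open how small $a$ can be, and how much accuracy a better algorithm could gain.

The choice of anchors matters. For example, take embeddings $h_j=\rho e_j$ and the score $r(x)=\frac12\sum_j\theta_jx_j^2$ with unknown signs $\theta_j$. The gradient at a response reveals one sign. The gradient at the average of the embeddings reveals all $m$. A general lower bound must therefore allow anchors that are not responses, and that are tailored to the embeddings and to earlier answers.

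This work finds the minimax error over all such algorithms, up to a logarithmic factor, for scores with four bounded derivatives (Theorem 6). The three nonlinear terms of the Taylor expansion behave differently. The quadratic term can be estimated with a number of anchors that does not depend on $m$. The cubic term takes about $m^{2/3}$ anchors for the worst embeddings. The quartic term takes $\Omega(m/\log m)$. In terms of root mean squared score error, the order $\rho^2$ of MoPLEx can be lowered to $\rho^4$ with $O((m/\rho^2)^{2/3})$ anchors when $m\ge\rho^{-4}$. No algorithm with at most $m/\log m$ anchors has a worst-case error of smaller order.

The main difficulty is the cubic lower bound. The algorithm knows the embeddings, and it can combine nearly identical anchors with huge coefficients. We show that random embeddings defeat every set of anchors simultaneously. The proof combines a count of the subspaces that anchors can reveal with a tail inequality for Gaussian product vectors.

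## 2 Preliminaries

**Plackett-Luce models.** Fix a prompt and $m$ responses with known embeddings $h_1,\dots,h_m\in\mathbb R^D$. We assume $D\ge m$, as is typical for language models. A score function $r$ gives scores $s_j=r(h_j)$, and a ranking $\sigma$ has probability
$$P_s(\sigma)=\prod_{t=1}^{m-1}\frac{\exp(s_{\sigma(t)})}{\sum_{l\ge t}\exp(s_{\sigma(l)})}.$$
A mixture has one score function per cluster. MoPLEx applies its estimator to each cluster separately, so we consider one cluster.

**Score functions.** We place the origin at a known center and assume $\|h_j\|\le\rho\le1$. The norm of a multilinear form is its largest absolute value on unit vectors. Let
$$\mathcal F=\{r\in C^4(\mathbb R^D):\ \|\nabla^p r(x)\|\le1\ \text{ for }\|x\|\le1,\ 0\le p\le4\},$$
and let $\mathcal F_p$ consist of the polynomials of degree at most $p$ in $\mathcal F$.

**Problem statement.** An estimator chooses anchors $x_1,\dots,x_a\in\mathbb R^D$ and receives $r(x_i)$ and $\nabla r(x_i)$ exactly. It may be adaptive and randomized, and its computation is unlimited. It outputs $\hat s\in[-1,1]^m$. The minimax risk over a class $\mathcal G$ is
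$$R(\mathcal G)=\sup_{h_1,\dots,h_m}\ \inf_{\text{estimator}}\ \sup_{r\in\mathcal G}\ \frac1m\,\mathbb E\,\mathrm{KL}(P_s\,\|\,P_{\hat s}).$$
Up to constants, this loss is the mean squared error of the scores after the best common shift (Lemma 8).

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume that $m$ exceeds an absolute constant and that $1\le a\le m/2$. We write
$$M=m/\log m .$$

## 3 Limits of Response Anchors

This section shows that any worst-case gain over MoPLEx, beyond a constant factor, needs both synthetic anchors and randomness.

**Proposition 1.** *The estimator of MoPLEx, clipped to $[-1,1]$, has risk at most $C\rho^4$ on $\mathcal F$. Conversely, for $h_j=\rho e_j$, an estimator has worst-case risk at least $c\rho^4$ on $\mathcal F_2$ if all its anchors are responses, or if it is deterministic.*

Thus MoPLEx has the optimal order among methods that use response anchors. However, one anchor already attains this order, and $m/2$ anchors do not improve it. Appendix A.2 gives the proof.

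## 4 Our Approach

We first give an algorithm with random synthetic anchors. We then construct hard instances for each term of its error.

### 4.1 Estimating scores from synthetic anchors

Let $A=\nabla^2r(0)$ and $T=\nabla^3r(0)$. Gradients near the origin give access to these forms. With $t=m^{-5}$, we use
$$A(x,\cdot)\approx\frac{\nabla r(tx)-\nabla r(0)}{t},\qquad T(x,y,\cdot)\approx\frac{\nabla r(tx+ty)-\nabla r(tx)-\nabla r(ty)+\nabla r(0)}{t^2}.\tag{1}$$

The quadratic term is handled by the usual random probes (Hutchinson, 1989; Bekas et al., 2007). For the cubic term, we split each embedding into a head, in the top $d$ principal directions, and a tail. With $b$ probes, every term that contains a head has variance $O(d/b)$. We hash the tails into $b$ buckets, which gives average variance $O(m^2/(db^2))$. These balance at $d\approx m/\sqrt b$.

> **Algorithm 1: Score estimation from synthetic anchors** (for $a\ge8$)
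>
> 1. Set $b=\lfloor(a-1)/7\rfloor$ and $z_j=h_j/\rho$. Let $E$ be the span of the $z_j$, and set $d=\min\{\dim E,\lfloor m/\sqrt b\rfloor\}$.
> 2. Let $\Pi$ project onto the top $d$ eigenvectors of $\sum_jz_jz_j^\top$. Set $v_j=\Pi z_j$ and $w_j=z_j-v_j$.
> 3. Draw $b$ independent pairs $(g,g')$ of independent random sign vectors in an orthonormal basis of $E$. Averages below are over these pairs.
> 4. Estimate $A(z_j,z_j)$ by the average $\hat A_j$ of $\langle g,z_j\rangle A(g,z_j)$.
> 5. For $(y,y')\in\{(z_j,z_j),(w_j,z_j),(w_j,w_j)\}$, estimate $T(v_j,y,y')$ by the average of $\langle g,v_j\rangle\langle g',y\rangle T(\Pi g,g',y')$.
> 6. Give each $j$ a uniform bucket in $[b]$ and two random signs $\xi_j,\xi_j'$, all independent. For $j$ in bucket $B$, estimate $T(w_j,w_j,w_j)$ by
> $$\xi_j\xi_j'\,T\Big(\sum_{i\in B}\xi_iw_i,\ \sum_{l\in B}\xi_l'w_l,\ w_j\Big).$$
> 7. Let $\hat T_j$ be the sum of the four estimates from Steps 5 and 6, clipped to $[-1,1]$.
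> 8. Return $r(0)+\langle\nabla r(0),h_j\rangle+\frac{\rho^2}2\hat A_j+\frac{\rho^3}6\hat T_j$, clipped to $[-1,1]$.

Each contraction is computed once by (1) and shared among the responses. The algorithm therefore uses at most $1+b+3b+3b\le a$ anchors, all chosen in advance. For $a<8$, we use the clipped linear expansion at the origin.

**Proposition 2.** *For all embeddings and all $r\in\mathcal F$, this estimator has risk at most*
$$C\Big(\frac{\rho^4}a+\rho^6\min\Big\{1,\frac m{a^{3/2}}\Big\}+\rho^8\Big).$$
*The last term can be dropped on $\mathcal F_3$, and the last two on $\mathcal F_2$.*

The proof is in Appendix A.3. By joint convexity of the KL divergence, the same bound holds for a mixture with known weights, using $a$ anchors per cluster.

### 4.2 Hiding scores in Gaussian noise

Our hard scores are polynomials with a random coefficient vector
$$T=\delta\sum_{j=1}^m\theta_jH_j+\eta G.\tag{2}$$
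Here the $\theta_j$ are independent random signs and $G$ is an independent standard Gaussian vector. The $H_j$ are unit vectors, and the score of response $j$ is proportional to $\langle T,H_j\rangle$.

The anchors reveal at most the projection of $T$ onto a subspace $S$. Writing $\Pi_S$ for this projection, we call
$$\ell_j(S)=\|\Pi_SH_j\|^2$$
the *leverage* of response $j$. The sign $\theta_j$ stays hidden while the leverage is small compared with $\eta^2/\delta^2$.

**Proposition 3.** *We have $R(\mathcal F_2)\ge c\rho^4/a$ and $R(\mathcal F_4)\ge c\rho^8\min\{1,M/a\}$. Both bounds hold for the embeddings $h_j=\rho e_j$.*

Both instances hide the diagonal of an $m\times m$ matrix $T$. To keep $\sum T_{ij}x_ix_j$ bounded, the noise must have variance $O(1/m)$. The quartic $\sum T_{ij}x_i^2x_j^2$ is bounded by the largest entry, so it tolerates variance $1/\log m$. Appendix A.4 gives the details.

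### 4.3 A hard instance for cubic scores

Write $x=(x^1,x^2,x^3)$ with blocks in $\mathbb R^d$, and consider the cubic $\langle T,x^1\otimes x^2\otimes x^3\rangle$. Its value and gradient at $x$ are determined by the projection of $T$ onto
$$S(x)=\mathbb R^d\otimes x^2\otimes x^3+x^1\otimes\mathbb R^d\otimes x^3+x^1\otimes x^2\otimes\mathbb R^d.$$
Thus $n$ anchors reveal at most $3nd$ of the $d^3$ dimensions. A random response drawn *after* the anchors would have expected leverage at most $3n/d^2$. The next result gives the same order when the anchors are chosen with full knowledge of the responses.

**Proposition 4.** *There is an absolute constant $C_0\ge1$ with the following property. For positive integers $n,d$ with $\sqrt n\le d\le M/\sqrt n$, there are tensors $H_j=\hat u_{j1}\otimes\hat u_{j2}\otimes\hat u_{j3}$, $j\in[m]$, with unit factors in $\mathbb R^d$, such that:*

1. *For every $x_1,\dots,x_n$, the space $S=\sum_iS(x_i)$ has $\ell_j(S)\le C_0n/d^2$ for at least $7m/8$ indices $j$.*
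2. *In the trilinear norm, $\mathbb E_\theta\|\sum_j\theta_jH_j\|\le C_0(1+\sqrt m/d)$.*

The idea is that the possible spaces $S$ have a fine net of size $\exp(O(nd\log m))$, however ill-conditioned the anchors are. A direct union bound over the net fails, because a modest bias in a single factor can raise the leverage. We separate out the effect of single factors and control it by their sample covariance. What remains has a small enough tail. The proof is in Appendix A.5.

Taking $d\approx M/\sqrt n$, $\eta^2=1/d$ and $\delta^2\asymp d/n$ gives the cubic bound (Appendix A.6).

**Proposition 5.** *There is an absolute constant $c_1>0$ such that $R(\mathcal F_3)\ge c\rho^6\min\{1,M/a^{3/2}\}$ whenever $a\le c_1M$.*

## 5 Minimax Rates

We now combine the bounds. Define
$$\psi(x)=\frac{\rho^4}a+\rho^6\min\Big\{1,\frac x{a^{3/2}}\Big\}+\rho^8\min\Big\{1,\frac xa\Big\}.$$

**Theorem 6.** *For all sufficiently large $m$, all $D\ge m$, $1\le a\le m/2$ and $0<\rho\le1$,*
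$$c\,\psi(m/\log m)\ \le\ R(\mathcal F_4)\ \le\ R(\mathcal F)\ \le\ C\,\psi(m).$$

The two sides differ by at most $O(\log m)$. When $m\ge\rho^{-4}$, they agree up to constants in the three ranges of Table 1. In the last two ranges, extra anchors improve the risk by at most a constant factor.

| Number of anchors | Response anchors | Arbitrary anchors |
|---|---|---|
| $1\le a\le\rho^{-2}$ | $\Theta(\rho^4)$ | $\Theta(\rho^4/a)$ |
| $\rho^{-2}\le a\le M^{2/3}$ | $\Theta(\rho^4)$ | $\Theta(\rho^6)$ |
| $(m/\rho^2)^{2/3}\le a\le M$ | $\Theta(\rho^4)$ | $\Theta(\rho^8)$ |

*Table 1: Minimax KL divergence per response on $\mathcal F$, for $m\ge\rho^{-4}$.*

**Corollary 7.** *Let $\rho=1$, and let $a_p$ be the least positive number of anchors for which $R(\mathcal F_p)\le\varepsilon$. If $\varepsilon$ is below an absolute constant and $m\ge m_0(\varepsilon)$, then*
$$\frac c\varepsilon\le a_2\le\frac C\varepsilon,\qquad c\Big(\frac m{\varepsilon\log m}\Big)^{2/3}\le a_3\le C\Big(\frac m\varepsilon\Big)^{2/3},\qquad\frac{cm}{\varepsilon\log m}\le a_4\le m.$$

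Both statements are proved in Appendix A.7.

## 6 Related Work

Zhang et al. (2025) use first-order expansions in the embedding space to select in-context demonstrations. Li et al. (2026) apply them to PL mixtures. The theoretical results of the latter paper concern identifiability, and we do not use them. Our bounds concern its estimation step.

The closest theory is on estimating the diagonal of a matrix from matrix-vector products. Bekas et al. (2007) give the standard estimator, and Amsel et al. (2024) prove a matching adaptive lower bound for error relative to the off-diagonal Frobenius norm. Our quadratic term is the operator-norm form of this known behavior, and we include it for completeness. Verma et al. (2025) extend the estimator to tensor diagonals. Their variance is the squared off-diagonal Frobenius norm of a slice. For a bounded cubic, this guarantees constant error with $O(m)$ queries at $m$ orthonormal points. We treat arbitrary points, reduce the count to $O(m^{2/3})$, and show that the exponent is optimal. Our algorithm borrows grouping from Curtis et al. (1974) and signed hashing from Charikar et al. (2002). Its split into head and tail is in the spirit of Hutch++ (Meyer et al., 2021).

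Another line of work proves query lower bounds by planting a signal in Gaussian noise (Simchowitz et al., 2018). Meyer et al. (2025) treat Kronecker-structured queries under a conditioning assumption. A recent preprint on tensor PCA (arXiv:2612.43030) treats adaptive exact contractions of a spiked tensor. In these problems the planted direction is hidden. Here all $m$ directions are known and only their coefficients are hidden, which is why we need the uniform statement in Proposition 4.

Our testing argument follows Assouad (1983). We count projections by the sign-pattern method of Warren (1968), which Bartlett et al. (2022) also apply to numerical linear algebra. Lemma 10 uses the rotation familiar from Gaussian decoupling (see Kwapień, 1987). It controls a polynomial through conditional expectations, in the spirit of Kim and Vu (2000).

## 7 Conclusion

We determined, up to a logarithmic factor, how well a PL distribution can be estimated from gradients of a score with four bounded derivatives. Random synthetic anchors recover the quadratic and cubic terms that a first-order method misses, at a cost sublinear in the number of responses. In the worst case, recovering the quartic term costs nearly as much as scoring every response.

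## Limitations and Future Works

A factor of $\log m$ remains between the bounds. The hard scores are polynomials accessed as black boxes, and a trained language model may have structure that makes it easier. Our loss concerns the whole ranking distribution, so estimating the likelihood of one given ranking may need fewer anchors. Finally, Algorithm 1 takes small finite differences in exact arithmetic, and we have not tested it empirically.

## A Omitted Technical Materials

### A.1 Preliminaries

We use the following standard facts.

- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $K\ge\nu$, then $K$ real polynomials of degree at most $\Delta$ in $\nu$ variables take at most $(8e\Delta K/\nu)^\nu$ sign vectors in $\{-1,0,1\}^K$.
- **Hypercontractivity** (Janson, 1997). A polynomial $f$ of degree at most $p$ in standard Gaussians satisfies $\|f\|_{L^q}\le q^{p/2}\|f\|_{L^2}$ for $q\ge2$. Hence $|f|\le eq^{p/2}\|f\|_{L^2}$ except with probability $e^{-q}$.
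- **Gaussian bounds** (Vershynin, 2018). A 1-Lipschitz function of a standard Gaussian vector is within $C\sqrt q$ of its mean in $L^q$. A standard Gaussian $d\times m$ matrix has expected operator norm at most $\sqrt d+\sqrt m$.
- **Polarization.** If a homogeneous polynomial of degree at most four is bounded by one on the unit ball, then all its derivatives have norm at most $C$ there.

For $\Delta\in\mathbb R^m$, let $V(\Delta)=\min_{\mu\in\mathbb R}\frac1m\sum_j(\Delta_j-\mu)^2$.

**Lemma 8.** *For $s,\hat s\in[-1,1]^m$,*
$$cV(\hat s-s)\le\tfrac1m\mathrm{KL}(P_s\|P_{\hat s})\le CV(\hat s-s).$$
*One extra anchor, placed at a response, turns $\hat s$ into an estimate with expected mean squared error $2V(\hat s-s)$.*

*Proof.* Put $\Delta=\hat s-s$ and let $\mu$ be its mean. The law $P_s$ is that of the increasing order of independent exponential variables with rates $e^{s_j}$. Subtracting $\mu$ from $\hat s$ leaves $P_{\hat s}$ unchanged. Data processing therefore bounds the divergence by $\sum_j(e^{\Delta_j-\mu}-1-(\Delta_j-\mu))$. This is at most $CmV(\Delta)$, since $|\Delta_j-\mu|\le4$.

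For the lower bound, take $\lfloor m/2\rfloor$ disjoint pairs. Their comparisons are independent under both laws, with logits in $[-2,2]$. Data processing and Pinsker's inequality bound the divergence below by $c\sum_{\{i,j\}}(\Delta_i-\Delta_j)^2$. For uniformly random pairs, each summand has mean at least $2V(\Delta)$.

Finally, query a uniformly random response $J$ and return $\hat s_j-\hat s_J+s_J$. The expected mean squared error is $m^{-2}\sum_{j,J}(\Delta_j-\Delta_J)^2=2V(\Delta)$. ∎

The next lemma turns leverage bounds into risk bounds. Let $T\mapsto f_T$ be a linear map from a Euclidean space to homogeneous polynomials of degree $p\in\{2,3,4\}$. Assume the following.

- The value and gradient of $f_T$ at $x$ are determined by $\Pi_{S(x)}T$, for a known subspace $S(x)$.
- There are unit vectors $z_j$ and $H_j$ with $f_T(z_j)=\langle T,H_j\rangle$ for all $T$.
- For $T$ drawn from (2), $\mathbb E\sup_{\|x\|\le1}|f_T(x)|\le C$.

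If $f_T$ has fewer than $D$ variables, it ignores the remaining coordinates.

**Lemma 9.** *Let $n\ge a+1$ and $h_j=\rho z_j$.*

1. *Suppose that every set of $n$ anchors leaves $\ell_j\le\tau$ for at least $7m/8$ indices, and that $8\eta\le\delta\le\eta/(4\sqrt\tau)$. Then $R(\mathcal F_p)\ge c\rho^{2p}\delta^2$.*
2. *Suppose that every set of $n$ anchors leaves $\ell_j\le15/16$ for at least $m/5$ indices, and that $\delta=0$. Then $R(\mathcal F_p)\ge c\rho^{2p}\eta^2$.*

*Proof.* By Markov's inequality and polarization, there is an absolute $\kappa>0$ such that $r=\kappa f_T$ lies in $\mathcal F_p$ with probability at least $19/20$. Its scores are $\kappa\rho^pt_j$, where $t_j=\langle T,H_j\rangle$. Given an estimator, add the extra anchor of Lemma 8 and rescale to obtain estimates $\hat t_j$.

We show that, in expectation, at least a tenth of these estimates have error at least $\delta/2$ in Part 1, or $\eta/8$ in Part 2. Discarding the event $r\notin\mathcal F_p$ leaves an expected fraction of at least $1/20$. Lemma 8 then gives the claims.

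Fix the estimator's random seed, and let anchor $x$ reveal all of $\Pi_{S(x)}T$. Put $S_i=S(x_1)+\dots+S(x_i)$. This space is determined by the first $i-1$ answers. Orthogonal Gaussian projections are independent. By induction, given $\theta$ and the first $i$ answers, the projection of $G$ onto $S_i^\perp$ is therefore standard Gaussian.

*Part 1.* Fix $j$ and all signs except $\theta_j$. Halt the estimator just before any query that would make $\ell_j>\tau$. The new information at step $i$ is the projection of $T$ onto $S_i\cap S_{i-1}^\perp$. Given the past, it is Gaussian with covariance $\eta^2I$ on that space. Its means under $\theta_j=\pm1$ differ by the projection of $2\delta H_j$.

By the chain rule, the two laws of the halted transcript have KL divergence at most $2\delta^2\tau/\eta^2$. Their total variation distance is thus at most $\delta\sqrt\tau/\eta\le1/4$. Any guess of $\theta_j$ from this transcript is wrong with probability at least $3/8$.

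If the estimator was not halted, guess the sign of $\hat t_j-\delta\sum_{i\ne j}\theta_i\langle H_i,H_j\rangle$. This quantity equals
$$\delta\theta_j+\eta\langle G,H_j\rangle+(\hat t_j-t_j).$$
A wrong guess therefore requires halting, or $\eta|\langle G,H_j\rangle|\ge\delta/2$, or $|\hat t_j-t_j|\ge\delta/2$. Averaged over $j$ and the signs, the first event has probability at most $1/8$. The second has probability at most $4\eta^2/\delta^2\le1/16$. Hence the third has probability at least $3/16$.

*Part 2.* Given the transcript, $t_j$ is Gaussian with variance $\eta^2(1-\ell_j)$. If $\ell_j\le15/16$, any estimate misses it by at least $\eta/8$ with probability at least $1-1/\sqrt{2\pi}>1/2$. This applies to at least a fifth of the indices. ∎

### A.2 Proof for Proposition 1

Any two embeddings are within $2\rho$ of each other. Each first-order estimate thus has error at most $2\rho^2$, and so does their clipped average. Lemma 8 gives the upper bound.

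For response anchors, take $r(x)=\frac12\sum_j\theta_jx_j^2\in\mathcal F_2$ with random signs. The anchor $\rho e_j$ reveals only $\theta_j$. After $a+1$ such anchors, the expected mean squared error is at least $(1-\frac{a+1}m)\rho^4/4$. Now apply Lemma 8.

For a deterministic estimator, run it on $r=0$. Work in the first $m$ coordinates, and let $Q$ project onto the orthogonal complement of its anchors, so $\operatorname{tr}Q\ge m/2$. Put $A=Q\operatorname{diag}(\theta)Q$. For random signs $\theta$,
$$\mathbb E\sum_jA_{jj}^2\ge\sum_jQ_{jj}^4\ge\frac m{16},\qquad\mathbb E(\operatorname{tr}A)^2=\sum_jQ_{jj}^2\le m.$$
Some choice of signs therefore has $V(\operatorname{diag}A)\ge1/16-1/m$.

Both functions $\pm\frac12x^\top Ax$ lie in $\mathcal F_2$ and give zero answers at all the anchors. The estimator returns the same $\hat s$ for both. Their score vectors are $\pm s$ with $V(s)\ge c\rho^4$. Since $\sqrt V$ is a seminorm, one of $V(\hat s\mp s)$ is at least $V(s)$. ∎

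### A.3 Proof for Proposition 2

For $a<8$, the squared error is at most $\rho^4/4\le C\rho^4/a$. Let $a\ge8$, so that $b\ge ca$. We first treat (1) as exact.

**Quadratic term.** A random sign vector satisfies $\mathbb E\langle g,y\rangle^4\le3\|y\|^4$. Hence
$$\mathbb E\langle g,y\rangle^2\langle g,y'\rangle^2\le3\|y\|^2\|y'\|^2.\tag{3}$$
Also $\mathbb E[\langle g,y\rangle g]=y$ for $y\in E$. Step 4 is therefore unbiased, with variance at most $3/b$.

**Terms with a head.** Since $T$ is symmetric, $z=v+w$ gives
$$T(z,z,z)=T(v,z,z)+T(v,w,z)+T(v,w,w)+T(w,w,w).$$
Step 5 is unbiased for the first three terms. The linear map $N:x\mapsto T(\Pi x,\cdot,y')$ has rank at most $d$ and norm at most one, so $\|N\|_F^2\le d$. Apply (3) first to $g'$, and then to $g$ and each row of $N$. The second moment of one sample is at most
$$3\,\mathbb E\big[\langle g,v_j\rangle^2\|Ng\|^2\big]\le9d.$$
Each average thus has variance at most $9d/b\le9m/b^{3/2}$.

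**The tail term.** Let $\lambda=\|\sum_jw_jw_j^\top\|$. Either $\lambda=0$, or $\lambda\le m/(d+1)\le\sqrt b$. Write $t_{ilj}=T(w_i,w_l,w_j)$. The vector $T(w_i,w_l,\cdot)$ has norm at most one, so
$$\sum_jt_{ilj}^2\le\lambda\quad\text{for all }i,l.\tag{4}$$
For fixed $j$, the sign products $\xi_j\xi_i\xi_j'\xi_l'$ are orthonormal as $(i,l)$ varies. Given the buckets, Step 6 therefore has expected squared error $\sum t_{ilj}^2$, summed over pairs $(i,l)\ne(j,j)$ in the bucket of $j$.

Now sum over $j$. Triples with three distinct indices share a bucket with probability $b^{-2}$, and by (4) their total weight is at most $m^2\lambda$. Triples with exactly two distinct indices share a bucket with probability $b^{-1}$. By symmetry and (4), their total weight is at most $3m\lambda$. The expected mean squared error is at most
$$\lambda\Big(\frac m{b^2}+\frac3b\Big)\le\frac{4m}{b^{3/2}}.$$
After clipping, the $\hat T_j$ thus have expected mean squared error at most $C\min\{1,m/b^{3/2}\}$.

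**Finite differences and the remainder.** Every probe has norm at most $m$, so all anchors lie in the unit ball. The two quotients in (1) equal
$$\int_0^1\nabla^2r(\alpha tx)(x,\cdot)\,d\alpha\quad\text{and}\quad\int_0^1\!\!\int_0^1\nabla^3r(\alpha tx+\beta ty)(x,y,\cdot)\,d\alpha\,d\beta.$$
Each has error at most $2tm^3$. The algorithm pairs them with vectors of norm at most one and multiplies by scalars of size at most $m$. This changes each score by at most $C\rho^2tm^4=C\rho^2/m$, whose square is absorbed in $C\rho^4/a$.

The Taylor remainder is at most $\rho^4/24$, and it vanishes on $\mathcal F_3$. On $\mathcal F_2$, both $T$ and its estimates vanish as well. Lemma 8 completes the proof. ∎

### A.4 Proof for Proposition 3

Let $T$ be an $m\times m$ matrix, and put $z_j=e_j$, $H_j=e_j\otimes e_j$ and $n=a+1$. Set $f_T(x)=y^\top Ty$, with the following choices.

- For $p=2$, take $y=x$ and $\eta=1/(8\sqrt m)$. On the unit ball, $|f_T|\le\|T\|$.
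- For $p=4$, take $y=(x_1^2,\dots,x_m^2)$ and $\eta=1/(8\sqrt{\log m})$. On the unit ball, $|f_T|\le\max_{i,j}|T_{ij}|$.

In both cases the expected supremum is at most $C$ when $\delta\le1$.

The value and gradient are determined by $Ty$ and $T^\top y$. We may thus take $S(x)=y\otimes\mathbb R^m+\mathbb R^m\otimes y$. Let $W$ be the span of the $n$ vectors $y$, and put $\omega_j=\|\Pi_We_j\|^2$. Then $S^\perp=W^\perp\otimes W^\perp$, so
$$\ell_j=1-(1-\omega_j)^2\le2\omega_j,\qquad\sum_j\omega_j\le n.$$

Suppose $n\le2^{-14}m$. At least $7m/8$ indices have $\ell_j\le\tau:=16n/m$. Part 1 of Lemma 9 applies with $\delta=\min\{1,\eta/(4\sqrt\tau)\}\ge8\eta$.

Otherwise $2^{-14}m<n\le3m/5$. At least $m/5$ indices have $\omega_j\le3/4$, so Part 2 applies with $\delta=0$.

In both cases $R(\mathcal F_p)\ge c\rho^{2p}\min\{1,\eta^2m/n\}$. Substituting the two values of $\eta$ proves the proposition. ∎

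### A.5 Proof for Proposition 4

We prove a tail inequality, build the net, and then combine them.

**Lemma 10.** *Let $p\in\{2,3\}$, let $Q$ be positive semidefinite on $(\mathbb R^d)^{\otimes p}$, and let $u_1,\dots,u_p$ be independent standard Gaussian vectors. Put $U=u_1\otimes\dots\otimes u_p$, $F=\langle U,QU\rangle$ and $F_J=\mathbb E[F\mid u_i,\ i\in J]$. For $q\ge2$,*
$$\Pr\Big[F>6\sum_{J\subsetneq[p]}F_J+Cq^p\|Q\|\Big]\le2^{p+1}e^{-q}.$$

*Proof.* Take independent copies $u_i'$. The vectors $\alpha_i=(u_i+u_i')/\sqrt2$ and $\beta_i=(u_i-u_i')/\sqrt2$ are independent standard Gaussians, and
$$u_iu_i^\top-u_i'u_i'^\top=\alpha_i\beta_i^\top+\beta_i\alpha_i^\top.\tag{5}$$
Let $U_J$ be the tensor product with factor $u_i$ for $i\in J$ and $u_i'$ otherwise. Let $W_J$ have factor $\alpha_i$ for $i\in J$ and $\beta_i$ otherwise. Put $Y_J=\langle U_J,QU_J\rangle$ and $Y=\sum_{J\subsetneq[p]}Y_J$. Taking the tensor product of (5) over $i$, and then the trace against $Q$, gives
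$$F-Y\le\sum_{J\subseteq[p]}(-1)^{p-|J|}Y_J=\sum_{J\subseteq[p]}\langle QW_J,W_{J^c}\rangle.\tag{6}$$

The tensors $W_J$ and $W_{J^c}$ are independent. Given $W_J$, the corresponding term on the right is a Gaussian polynomial of degree $p$ with $L^2$ norm $\|QW_J\|$. Since $W_J=2^{-p/2}\sum_I\pm U_I$, the Cauchy-Schwarz inequality gives
$$\|QW_J\|^2\le\|Q\|\,\|Q^{1/2}W_J\|^2\le\|Q\|(F+Y).$$
Apply hypercontractivity to each term of (6). Except with probability $2^pe^{-q}$,
$$F-Y\le2^peq^{p/2}\sqrt{\|Q\|(F+Y)}\le\tfrac12(F+Y)+Cq^p\|Q\|,$$
and hence $F\le3Y+2Cq^p\|Q\|$.

Given $u_1,\dots,u_p$, the variable $Y$ is nonnegative with mean $\sum_{J\subsetneq[p]}F_J$. It is at most twice this mean with conditional probability at least $1/2$. The event in the lemma, with constant $2C$, thus has probability at most $2\cdot2^pe^{-q}$. ∎

**Lemma 11.** *For $n,d\le m$, the projections onto the spaces $S(x_1)+\dots+S(x_n)$ contain a $1/m$-net $\mathcal N$ in operator norm with $\log|\mathcal N|\le Cnd\log m$.*

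*Proof.* The anchors have $\nu=3nd$ coordinates. The space is spanned by the columns of a $d^3\times\nu$ matrix $X$ whose entries are polynomials of degree at most two in these coordinates. For each set of anchors, choose a column basis $I\subseteq[\nu]$. If $I$ is empty, the projection is zero. Otherwise it is
$$\frac{X_I\operatorname{adj}(X_I^\top X_I)X_I^\top}{\det(X_I^\top X_I)}.$$
For fixed $I$, its entries are ratios $N_{il}/Z\in[-1,1]$ of polynomials of degree at most $4\nu$, with $Z>0$.

Consider the polynomials $N_{il}-\gamma Z$, where $\gamma$ ranges over the multiples of $m^{-4}$ in $[-1,1]$. There are $K=d^6(2m^4+1)\ge\nu$ of them, so they take at most $(32eK)^\nu$ sign vectors. Two projections with the same $I$ and the same sign vector differ by at most $m^{-4}$ in each entry. Their operator distance is then at most $d^3m^{-4}\le1/m$.

Choose one projection for each pair of basis and sign vector that occurs. This gives at most $2^\nu(32eK)^\nu$ projections. ∎

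*Proof of Proposition 4.* The hypothesis implies $n,d\le m$. Draw independent standard Gaussian vectors $u_{ji}\in\mathbb R^d$ for $j\in[m]$ and $i\in[3]$. Put $\hat u_{ji}=u_{ji}/\|u_{ji}\|$ and $U_j=u_{j1}\otimes u_{j2}\otimes u_{j3}$. Each of the next four steps gives an event of probability at least $9/10$.

**Step 1: Reduction to single factors.** For $\Pi\in\mathcal N$, let $F(j)=\|\Pi U_j\|^2$, and define $F_J(j)$ as in Lemma 10. When $|J|=2$, $F_J$ is the quadratic form of a partial trace of $\Pi$. This partial trace is positive semidefinite with norm at most $d$. Apply Lemma 10 to $\Pi$ with $p=3$, and to these three partial traces with $p=2$. Except with probability $40e^{-q}$,
$$F(j)\le C\Big(\sum_{|J|\le1}F_J(j)+q^2d+q^3\Big).\tag{7}$$
For fixed $\Pi$, the failures are independent across $j$. The probability that some $\Pi\in\mathcal N$ has more than $m/32$ failures is at most
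$$|\mathcal N|\,2^m(40e^{-q})^{m/32}.$$
Since $d\le M/\sqrt n$, Lemma 11 gives $\log|\mathcal N|\le Cm\sqrt n$. Taking $q$ to be a large constant times $\sqrt n$ makes this probability at most $1/10$. Since $\sqrt n\le d$, we also have $q^2d+q^3\le Cnd$.

**Step 2: Single factors.** As $d\le m$, with probability at least $9/10$ we have $\|\sum_ju_{ji}u_{ji}^\top\|\le Cm$ for all three $i$. For every $\Pi\in\mathcal N$, we have $F_\emptyset(j)=\operatorname{tr}\Pi\le3nd$. Also $F_{\{i\}}(j)=u_{ji}^\top Q_iu_{ji}$, where $Q_i$ is positive semidefinite with trace $\operatorname{tr}\Pi$. Hence, for all $\Pi\in\mathcal N$ at once,
$$\sum_j\sum_{|J|\le1}F_J(j)\le Cmnd.$$
For each $\Pi$, the inner sum is thus at most $Cnd$ outside a set of at most $m/32$ indices.

**Step 3: Normalization.** The chi-squared tail bound gives $\Pr[\|u_{ji}\|^2\le\gamma d]\le\sqrt{e\gamma}$ for $0<\gamma\le1/e$. Choose a small absolute $\gamma$. By Markov's inequality, with probability at least $9/10$, all but $m/32$ indices satisfy $\|U_j\|^2\ge\gamma^3d^3$.

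**Step 4: Norm of the signal.** For fixed unit vectors $x,y,z$, the variable $\sum_j\theta_j\langle U_j,x\otimes y\otimes z\rangle$ has the law of $\sum_jg_jg_j'g_j''$, with independent standard Gaussians. Given $g'$ and $g''$, it is Gaussian with standard deviation at most $\|g'\|_4\|g''\|_4$. The function $\|\cdot\|_4$ is 1-Lipschitz and has Gaussian mean at most $(3m)^{1/4}$. The $L^{2d}$ norm of the sum is therefore at most $C\sqrt d(m^{1/4}+\sqrt d)^2$.

The unit sphere has a $1/6$-net of size at most $13^d$. A trilinear norm is at most twice its maximum over triples from this net. Since $(13^{3d})^{1/(2d)}$ is a constant,
$$\mathbb E\Big\|\sum_j\theta_jU_j\Big\|\le C(\sqrt{dm}+d^{3/2}).$$
The lengths of the $u_{ji}$ are independent of their directions and have a common mean of at least $c\sqrt d$. Jensen's inequality over the lengths gives $\mathbb E\|\sum_j\theta_jH_j\|\le C(1+\sqrt m/d)$. By Markov's inequality, Part 2 holds with probability at least $9/10$.

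**Conclusion.** Fix an outcome in all four events. Given any $n$ anchors, choose $\Pi\in\mathcal N$ within $1/m$ of $\Pi_S$. Steps 1 to 3 exclude at most $3m/32<m/8$ indices. For every other $j$, (7) gives
$$\ell_j(S)\le\frac{2F(j)}{\|U_j\|^2}+\frac2{m^2}\le\frac{Cn}{d^2}.$$
This proves Part 1. ∎

### A.6 Proof for Proposition 5

Put $n=\max\{a+1,\lceil M^{2/3}\rceil\}$ and $d=\lfloor M/\sqrt n\rfloor$. For large $m$, we have $n\le2c_1M$. If $c_1$ is small enough, then
$$d\ge\frac M{2\sqrt n}\ge\frac{\sqrt n}{4c_1}\ge\sqrt n,\qquad\tau:=\frac{C_0n}{d^2}\le2^{-10}.$$
Also $3d\le3M^{2/3}\le D$. Take the tensors of Proposition 4, and define
$$z_j=\frac{(\hat u_{j1},\hat u_{j2},\hat u_{j3})}{\sqrt3},\qquad f_T(x)=3^{3/2}\langle T,x^1\otimes x^2\otimes x^3\rangle.$$
Then $f_T(z_j)=\langle T,H_j\rangle$. In (2), set $\eta=d^{-1/2}$ and $\delta=\eta/(4\sqrt\tau)$. Thus $\delta\ge8\eta$ and $\delta^2=d/(16C_0n)$.

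It remains to bound the expected norm of $T$. The net argument of Step 4 gives $\mathbb E\|G\|\le C\sqrt d$ in the trilinear norm. Moreover,
$$\delta^2\le\frac M{n^{3/2}}\le1,\qquad\frac{\delta^2m}{d^2}\le\frac m{nd}\le\frac{2\log m}{M^{1/3}}\le C.$$
Hence $\mathbb E\|T\|\le C_0\delta(1+\sqrt m/d)+C\eta\sqrt d\le C$. Part 1 of Lemma 9 now gives
$$R(\mathcal F_3)\ge c\rho^6\delta^2\ge c\rho^6\frac M{n^{3/2}}\ge c\rho^6\min\Big\{1,\frac M{a^{3/2}}\Big\}.\qquad∎$$

### A.7 Proof for Theorem 6 and Corollary 7

The upper bound of the theorem is Proposition 2, since $\min\{1,m/a\}=1$.

For the lower bound, recall that $\mathcal F_2\subset\mathcal F_3\subset\mathcal F_4$. Proposition 3 gives the first and third terms of $\psi(M)$. Proposition 5 gives the second when $a\le c_1M$. When $a>c_1M$,
$$\rho^6\frac M{a^{3/2}}\le C\sqrt{\frac{\rho^4}a\cdot\rho^8\min\Big\{1,\frac Ma\Big\}},$$
so the second term is at most a constant times the sum of the other two. In either case $R(\mathcal F_4)\ge c\psi(M)$.

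For the corollary, Proposition 2 gives the upper bounds on $a_2$ and $a_3$, and querying every response gives $a_4\le m$. For $m\ge m_0(\varepsilon)$, we thus have $a_2\le m/2$ and $a_3\le c_1M$. Propositions 3 and 5 then give $\varepsilon\ge c/a_2$ and $\varepsilon\ge c\min\{1,M/a_3^{3/2}\}$. Likewise, either $\varepsilon\ge c\min\{1,M/a_4\}$, or $a_4>m/2\ge M/\varepsilon$. For $\varepsilon<c$, these inequalities give the three lower bounds. ∎
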